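# A Short Proof and a Correction of the Committee Mistake Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the mistake bound for Committee, Mesterharm's multi-class relative of Winnow. The published theorem asserts at most $2\ln(n)/\delta^2$ mistakes with $n$ sub-experts, margin $\delta$, and multiplier $\alpha=(1-\delta)^{-1/2}$. We show that this statement is false as printed. It holds for all $n$ exactly when $\delta\ge\delta_0\approx0.6656$, and the best constant valid for all margins is $8/3$ instead of $2$. The bound itself can be kept in full: with $\alpha=e^\delta$, Committee makes at most $2\ln(n)/\delta^2$ mistakes for every margin and any number of classes. All of these upper bounds come from comparing one weight with the sum of the weights.

## 1 Introduction

Committee [Mes99a] is an on-line algorithm that predicts one of $k$ classes by a weighted vote of $n$ sub-experts. Its main guarantee is Theorem 1 of [Mes99a], which we call the *published statement*. It says that if some fixed weighting always favors the correct class by a margin $\delta$, then the multiplier $\alpha=(1-\delta)^{-1/2}$ leads to at most $2\ln(n)/\delta^2$ mistakes.

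We cannot prove the published statement for all margins, because it is false. For $\delta=0.36$ and $n=1001$ it allows at most 106 mistakes, and we construct trials that force at least 109. The fault is in the value of $\alpha$. We prove the same bound, for the same algorithm and under the same assumptions on the target, with $\alpha=e^\delta$. We also prove the published statement, with its own multiplier, at every margin where it is true.

The proof has two steps. A mistake multiplies the sum of the weights by at most $(\alpha+\alpha^{-1})/2$. After $M$ mistakes, some single weight has been multiplied by at least $\alpha^{\delta M}$. Section 3 gives this argument and can be read alone. Section 4 shows that the argument is exact up to an additive constant, and uses this to settle the published statement. Section 5 carries the corrected bound over to attributes.

## 2 Previous work

The proof of the published statement is deferred in [Mes99a] to a report [Mes99b], and is described as following Littlestone's analysis of Balanced [Lit89]. We have not examined the proof in that report, and we know of no earlier correction. Later work [Mes03] shows in general that multi-class algorithms of this kind inherit the bounds of two-class algorithms. The passage to differences of predictions in section 3.3 is Mesterharm's.

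For two classes, the bound is well known. The simplest proof with the constant 2 that we know in the literature is the relative entropy proof for normalized Winnow, as presented in Schapire's lectures [Sch03]. It gives $\ln(n)/(\eta\delta-\ln\cosh\eta)$ mistakes for $\alpha=e^\eta$, and $2\ln(n)/\delta^2$ for $\alpha=\sqrt{(1+\delta)/(1-\delta)}$. That proof computes the change in relative entropy between the target and the weights, bounds the normalizing factor by a chord, bounds the initial relative entropy, and uses the nonnegativity of the final one. It then optimizes $\eta$ and estimates the optimum. We keep the chord. The three entropy steps are replaced by the fact that a maximum is at least an average, and the optimization and estimate are replaced by one comparison of Taylor coefficients.

These replacements are classical devices. Comparing one weight with the total is the method of Weighted Majority [LW94] and Hedge [FS97]. Arora, Hazan and Kale [AHK12] apply it to a version of Winnow through a general regret theorem, with a different update and a larger constant. The chord and the estimate of $\cosh$ are the symmetric case of Hoeffding's lemma [Hoe63]. Section 3 is therefore a shortened arrangement of known ideas, with no entropy and no intermediate regret theorem, and we do not claim it as a new method.

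The closest work to section 4 is by Gravin, Peres and Sivan [GPS16]. They obtain sharp regret bounds for multiplicative weights by rewarding two teams of experts in turn. Our adversary also keeps two teams nearly balanced. It chooses the teams afresh in each trial, because it must force a mistake every time while preserving a fixed margin.

## 3 Algorithm

We first recall Committee and then prove its bound.

### 3.1 Prediction scheme

In each trial, sub-expert $i$ supplies a probability vector $x_i=(x_i^1,\dots,x_i^k)$, where $k\ge2$. Committee holds positive weights $w_1,\dots,w_n$ and predicts a class $\lambda$ that maximizes the vote $\sum_i w_ix_i^\lambda$. Ties may be broken in any way. It then sees the correct label $\rho$.

### 3.2 Target function

We assume there are fixed numbers $\mu_i\ge0$ with $\sum_i\mu_i=1$, and a margin $\delta>0$, such that in every trial

$$\sum_{i=1}^n\mu_i(x_i^\rho-x_i^j)\ge\delta\qquad\text{for all } j\ne\rho .$$

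In [Mes99a], $\delta$ is the minimum of the left side over all trials and all $j\neq\rho$. Our upper bounds include that case, and in our counterexamples the minimum is exactly $\delta$.

### 3.3 Updates

The weights start equal and change only on mistakes. On a mistake, $w_i$ is multiplied by $\alpha^{d_i}$, where $\alpha>1$ is fixed and

$$d_i=x_i^\rho-x_i^\lambda\in[-1,1].$$

The code in [Mes99a] also rescales the weights to sum to 1. A common factor affects no prediction, so we omit the rescaling and start every weight at 1.

On a mistake, Committee's vote for $\lambda$ is at least its vote for $\rho$, while the target favors $\rho$. Thus, before the update,

$$\sum_i w_id_i\le0\qquad\text{and}\qquad\sum_i\mu_id_i\ge\delta. \tag{1}$$

### 3.4 Mistake bound

Write $c=(\alpha+\alpha^{-1})/2$ and $s=(\alpha-\alpha^{-1})/2>0$.

**Theorem 1** *Under the conditions of section 3.2, if Committee has made $M$ mistakes, then*

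$$\alpha^{\delta M}\le nc^M. \tag{2}$$

*In particular, $M\le2\ln(n)/\delta^2$ when $\alpha=e^\delta$.*

**Proof**: On $[-1,1]$, the convex function $\alpha^d$ lies below its chord $c+sd$. So on a mistake, (1) gives

$$\sum_i w_i\alpha^{d_i}\le c\sum_i w_i+s\sum_i w_id_i\le c\sum_i w_i .$$

After $M$ mistakes the weights therefore sum to at most $nc^M$.

At that point $w_i=\alpha^{D_i}$, where $D_i$ is the sum of $d_i$ over the mistakes. By (1), the average $\sum_i\mu_iD_i$ is at least $\delta M$. Hence some weight is at least $\alpha^{\delta M}$, which proves (2).

For $\alpha=e^\delta$ we have $c=\sum_{j\ge0}\delta^{2j}/(2j)!\le e^{\delta^2/2}$, since $(2j)!\ge2^jj!$. Then (2) gives $e^{\delta^2M/2}\le n$. $\square$

For a general multiplier, put

$$g=\ln(\alpha^\delta/c).$$

When $g>0$, inequality (2) says that $M\le\ln(n)/g$. The derivative of $g$ with respect to $\ln\alpha$ is $\delta-\tanh(\ln\alpha)$, so $g$ is largest at the customary value $\alpha=\sqrt{(1+\delta)/(1-\delta)}$ when $\delta<1$. The bound $2\ln(n)/\delta^2$ therefore holds for that multiplier as well.

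## 4 Limits of the bound

For the published multiplier and small margins, $\ln(n)/g$ is larger than $2\ln(n)/\delta^2$. We now show that Committee can be forced to make these extra mistakes. Throughout this section, $0<\delta<1$.

### 4.1 Forcing mistakes

Let $n=N+1$ with $N\ge1$. The target puts all of its weight on sub-expert $n$, and we call the other $N$ sub-experts *decoys*. The correct label is always 2. In each trial the adversary chooses numbers $d_i\in[-1,1]$, with $d_n=\delta$, and presents

$$x_i=\left(\frac{1-d_i}{2},\ \frac{1+d_i}{2},\ 0,\dots,0\right).$$

The target favors class 2 over class 1 by $\delta$, and over any other class by $(1+\delta)/2\ge\delta$. The margin is thus exactly $\delta$.

Let $u$ be Committee's current weight for sub-expert $n$, and let $V$ be the total weight of the decoys. The adversary repeats the following while $V>\delta u$, a condition that holds at the start.

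1. List the decoys from lightest to heaviest.
2. Take the longest initial segment $P$, possibly empty, whose total weight $p$ satisfies $p<(V-\delta u)/2$.
3. Set $d_i=1$ for the decoys in $P$, and $d_i=-1$ for the other decoys.

The vote for class 2 minus the vote for class 1 is $2p-V+\delta u<0$, and all other classes get no vote. Committee therefore predicts class 1, with no tie. Every trial is a mistake, and the chosen $d_i$ are the exponents in the update.

### 4.2 Counting the mistakes

The next theorem reverses (2), with slightly different constants.

**Theorem 2** *Suppose $g>0$, and put*

$$b=\frac{s\delta}{\alpha^\delta-c},\qquad c_N=c-\frac{2s\alpha^2}{N}.$$

*If $c_N>0$, the number $M$ of mistakes forced in section 4.1 satisfies*

$$(\delta+b)\,\alpha^{\delta M}\ge Nc_N^M. \tag{3}$$

*Consequently, for fixed $\alpha$ and $\delta$ and any $k\ge2$, the worst-case number of mistakes of Committee is $\ln(n)/g+O(1)$ as $n\to\infty$.*

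**Proof**: First, any two decoy weights stay within a factor $\alpha^2$ of each other. This is true at the start. An update preserves the ratio of two decoys that are both in $P$ or both outside it. If $i\in P$ and $j\notin P$, then $w_i/w_j\in[\alpha^{-2},1]$ by the ordering, and the update moves this ratio into $[1,\alpha^2]$.

The lightest decoy weighs at most $V/N$, so every decoy weighs at most $\alpha^2V/N$. The segment $P$ omits some decoy, since $p<V/2$. Adding the next decoy would bring its weight to at least $(V-\delta u)/2$. Hence

$$p\ge\frac{V-\delta u}{2}-\frac{\alpha^2V}{N}.$$

Use primes for values after the update. Then $u'=\alpha^\delta u$, and since $\alpha^{-1}+s=c$,

$$V'=\alpha p+\alpha^{-1}(V-p)=\alpha^{-1}V+2sp\ge c_NV-s\delta u .$$

The number $b$ is positive and satisfies $b\alpha^\delta-s\delta=cb$. Therefore

$$V'+bu'\ge c_NV+cbu\ge c_N(V+bu).$$

By Theorem 1, the adversary stops after a finite number $M$ of trials. The last inequality shows that $V+bu\ge Nc_N^M$ at that time. Also $u=\alpha^{\delta M}$, and $V\le\delta u$ because the adversary has stopped. This proves (3).

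Finally, $\ln(\alpha^\delta/c_N)=g+O(1/n)$, so (3) gives

$$M\ge\frac{\ln N-\ln(\delta+b)}{\ln(\alpha^\delta/c_N)}=\frac{\ln n}{g}+O(1).$$

Theorem 1 supplies the matching upper bound. $\square$

### 4.3 The published multiplier

Now let $\alpha=(1-\delta)^{-1/2}$. Then $c=\alpha(1-\delta/2)$, and expanding the logarithms gives

$$g=\frac{1-\delta}{2}\ln(1-\delta)-\ln\left(1-\frac\delta2\right)=\sum_{j\ge2}\left(\frac1{2j(j-1)}+\frac1{j2^j}\right)\delta^j=\frac38\delta^2+\frac18\delta^3+\cdots .$$

All the coefficients are positive, so $g/\delta^2$ is continuous and strictly increasing on $(0,1)$. It tends to $3/8$ as $\delta\to0$, and by the closed form it tends to $\ln2>1/2$ as $\delta\to1$. Let $\delta_0$ be the unique point where $g/\delta^2=1/2$. Numerically, $\delta_0\approx0.6656$.

**Theorem 3** *Let $\alpha=(1-\delta)^{-1/2}$ and $k\ge2$, and consider trials that satisfy section 3.2.*

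*(a) If $\delta\ge\delta_0$, Committee makes at most $2\ln(n)/\delta^2$ mistakes.*

*(b) If $\delta<\delta_0$, then for every sufficiently large $n$ there are trials of margin exactly $\delta$ on which it makes more than $2\ln(n)/\delta^2$ mistakes.*

*(c) For every $\delta$, it makes at most $\frac83\ln(n)/\delta^2$ mistakes. No constant smaller than $8/3$ works for all $\delta$ and $n$.*

**Proof**: By Theorems 1 and 2, the worst-case number of mistakes is at most $\ln(n)/g$, and its ratio to $\ln(n)/\delta^2$ tends to $\delta^2/g$ as $n\to\infty$. This limit is at most 2 exactly when $\delta\ge\delta_0$. It is always below $8/3$, and it tends to $8/3$ as $\delta\to0$. $\square$

For a concrete counterexample, take $\delta=0.36$ and $n=1001$. The published multiplier is $\alpha=1.25$, so $c=1.025$, $s=0.225$, and $1.083<\alpha^\delta<1.084$. It follows that

$$\delta+b<0.36+\frac{0.081}{0.058}<2,\qquad c_N>1.024,\qquad \frac{\alpha^\delta}{c_N}<1.059 .$$

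Inequality (3) now gives $1.059^M>500$. Since $\ln500>6.21$ and $\ln1.059<0.0574$, Committee makes at least 109 mistakes. The published bound is $2\ln(1001)/0.36^2<107$.

## 5 Attributes to sub-experts

Theorem 2 of [Mes99a] applies the published statement to linear machines, and the same change of multiplier makes that application valid.

A linear machine has attributes $z_1,\dots,z_m\in[0,1]$, one of them constant, and gives class $j$ the score $\sum_i\mu_i^jz_i$. As in [Mes99a], the $mk$ coefficients are taken to be nonnegative with sum 1, and the correct class wins by at least $\delta$. Mesterharm's transformation creates a sub-expert for each pair $(i,j)$. It gives $(1-z_i)/k$ to every class and a further $z_i$ to class $j$.

**Theorem 4** *On these sub-experts, Committee makes at most $2\ln(mk)/\delta^2$ mistakes when $\alpha=e^\delta$. For $\delta<1$, it makes at most $\frac83\ln(mk)/\delta^2$ mistakes when $\alpha=(1-\delta)^{-1/2}$.*

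**Proof**: Give sub-expert $(i,j)$ the target weight $\mu_i^j$. The target's vote for each class is then the machine's score plus a term common to all classes. So section 3.2 holds with $n=mk$, and Theorems 1 and 3(c) apply. $\square$

The sub-experts of section 4.1 do not come from this transformation, so we do not claim that $8/3$ is the best constant for linear machines.

## 6 Conclusion

The bound $2\ln(n)/\delta^2$ for Committee follows from a chord, an average, and the estimate $\cosh\delta\le e^{\delta^2/2}$, provided the multiplier is $e^\delta$. The same comparison of weights gives the worst case, up to an additive constant, for every multiplier with $g>0$. For the published multiplier, the constant 2 is valid exactly when $\delta\ge\delta_0$, and $8/3$ is the best constant that covers all margins.
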